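\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{example}{Example}[section]

\title{A nearly linear solver for one-dimensional nonlocal problems: Toeplitz-plus-tridiagonal systems with general nonnegative kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear finite elements on $N$ equal cells turn a nonlocal diffusion problem on an interval into a dense Toeplitz-plus-tridiagonal system. We study this system for an arbitrary nonnegative kernel, without monotonicity or smoothness. If the horizon is at most half the interval, then $\mathcal O(\varepsilon^{-2}\log^3N)$ weighted interaction distances reproduce the stiffness matrix spectrally within a factor $1\pm\varepsilon$. This gives a preconditioner of small displacement rank. When the matrix is positive definite, a randomized setup of $\mathcal O(N\log^8N)$ exact arithmetic operations yields, with high probability, a conjugate gradient method with convergence factor below $0.18$ and cost $\mathcal O(N\log^4N)$ per step. The constants do not depend on the kernel. For an arbitrary horizon the same holds with larger powers of $\log(NK)$, where $K$ is a given bound for the condition number. Examples show that the number of distances must then depend on $K$, and that neither traditional multigrid nor diagonally dominant preconditioners work uniformly for this class. The compression of the kernel, but not the solver, is extended to volume-constrained problems in any dimension.
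\end{abstract}

\section{Introduction}
In peridynamics, anomalous diffusion and models of dispersal, points interact at a distance, and a kernel $J$ gives the strength of the interaction \cite{Du,Silling}. The model requires little of $J$ beyond nonnegativity. Fast solvers usually require much more. On an interval, with interactions confined to the interval, the linear finite element matrix is Toeplitz-plus-tridiagonal. The fast Fourier transform (FFT) multiplies it by a vector in $\mathcal O(N\log N)$ operations. However, its displacement rank can be of order $N$, so superfast Toeplitz solvers do not apply.

Chen, Ekstr\"om and Serra-Capizzano \cite{CES} studied the multigrid method (MGM) for these systems. They were motivated by St\"uben's question \cite{Stuben} of how to treat matrices far from diagonal dominance. They proved uniform two-grid bounds for two kernels: the fractional kernel of order in $(1,2)$ and, on every level, the constant kernel. Multilevel methods for other specific kernels are analyzed in \cite{BNWX,CCS,CD,FHMP}, and a horizon-robust preconditioner for volume-constrained problems is given in \cite{LNZZ}. For a general kernel the ill-conditioned modes can lie at many frequencies, high as well as low.

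Graph methods offer another route. Diagonally dominant systems can be solved in time nearly linear in the number of nonzero entries \cite{ST}. Matrices spectrally close to a Laplacian can be treated in nearly quadratic time \cite{JLMSST}, and Laplacians can be sparsified from matrix-vector products in almost linear time \cite{JLT}. This route does not cover our matrices. We exhibit a kernel for which every diagonally dominant preconditioner, even after diagonal scaling, leaves a condition number of at least $cN$.

In this paper we give a solver whose cost is nearly linear for general nonnegative kernels. To our knowledge it is the first. The idea is to compress the kernel. If its horizon is at most half the interval, we replace it by $\mathcal O(\varepsilon^{-2}\log^3N)$ point masses and change the discrete energy by a factor of only $1\pm\varepsilon$ (Theorem \ref{th:short}). For an arbitrary horizon and condition number at most $K$, we need $\mathcal O(\varepsilon^{-2}\log^6(NK))$ point masses (Theorem \ref{th:long}). The tridiagonal part of the new matrix is piecewise constant with few pieces. A superfast algorithm therefore inverts the new matrix, and we use it in the preconditioned conjugate gradient method (PCG); see Theorem \ref{th:solver}. The algorithm is randomized, needs a positive definite matrix, and is analyzed in exact arithmetic.

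The closest earlier results concern Cayley graphs of finite groups, which can be sparsified to polylogarithmically many generators \cite{BKLM,HLMPZ,KPS}. From that work we take the idea that the pigeonhole principle produces relations among generators. The repeated halving in Lemma \ref{lem:half} follows Koutis and Xu \cite{KX}. Two further difficulties arise here. First, an interval is not a group, and a chain of jumps may leave it. We handle this by an $L^2$ form of the periodicity theorem of Fine and Wilf \cite{FW}, with a constant independent of the number of periods. Second, the distances are real numbers, so relations hold only up to a fraction of a cell. These defects cannot be neglected, because the weights are arbitrary.

Section 2 describes the matrices. Section 3 compresses kernels whose horizon is at most half the interval. Section 4 treats arbitrary horizons, the solver, and volume constraints in several dimensions. Section 5 gives lower bounds, and Section 6 concludes.

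\section{Preliminaries: numerical scheme and bonds}
Consider, as in \cite{CES},
\begin{equation}\label{problem}
\int_0^b[u(x)-u(y)]J(|x-y|)\,dy=f(x),\qquad x\in(0,b),
\end{equation}
with $J\ge0$. We use continuous piecewise linear functions on $N\ge8$ cells of size $h=b/N$ that vanish at both endpoints.

We write $X\preceq Y$ if $Y-X$ is positive semidefinite. The constants $c,C>0$ and those in $\mathcal O(\cdot)$ are absolute unless stated otherwise. Real arithmetic operations, square roots, comparisons, rounding and random bits have unit cost.

\subsection{Discretization scheme for (\ref{problem}) with a general kernel}
Rescale the interval to $(0,N)$. Let $\phi(x)=(1-|x|)_+$ and $\phi_i(x)=\phi(x-i)$. We identify $V={\rm span}\{\phi_1,\dots,\phi_{N-1}\}$ with $\mathbb R^{N-1}$. For $0\le z\le\ell\le N$ put
\[
E^\ell_{z}(u)=E^\ell_{-z}(u)=\int_0^{\ell-z}[u(x+z)-u(x)]^2dx,
\]
and let $A_z$ be the matrix of $E^N_z$ on $V$. The stiffness matrix of (\ref{problem}) is
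\begin{equation}\label{A}
A=A(\mu)=\int_{(0,N)}A_z\,d\mu(z),\qquad d\mu(z)=h^2J(hz)\,dz.
\end{equation}
From now on a \emph{kernel} is any nonnegative Borel measure $\mu$ on $(0,N)$ with $\int z^2d\mu<\infty$. Its \emph{horizon} is the supremum of its support. A point mass $w\delta_z$ is a \emph{bond} of length $z$ and weight $w$. The bounds $E^N_z(u)\le4\int u^2$ and $E^N_z(u)\le z^2\int(u')^2$ give
\begin{equation}\label{norm}
\|A_z\|\le4\min(1,z^2).
\end{equation}

\begin{lemma}\label{lem:struct}
The matrix $A(\mu)$ is Toeplitz-plus-tridiagonal. Suppose that $\mu$ consists of $r$ bonds, and let $Z$ be the lower shift matrix. Then $A-ZAZ^T=GH^T$, where $G$ and $H$ have at most $6r+2$ columns and can be formed in $\mathcal O(rN)$ operations. Moreover, the diagonal of $A$ takes at most $6r+1$ values.
\end{lemma}
\begin{proof}
Let $B=\phi*\phi$ be the cubic B-spline. Expanding the square gives
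\begin{equation}\label{entries}
(A_z)_{ij}=\int_z^{N}\phi_i\phi_j+\int_0^{N-z}\phi_i\phi_j-B(z-i+j)-B(z+i-j).
\end{equation}
The integrals form a tridiagonal matrix, and the other terms form a Toeplitz matrix. For $i,j\ge2$,
\begin{equation}\label{diff}
(A_z)_{ij}-(A_z)_{i-1,j-1}=\int_z^{z+1}\phi_i\phi_j-\int_{N-z}^{N-z+1}\phi_i\phi_j.
\end{equation}
The right side vanishes for all but six values of $i$. So $A-ZAZ^T$ is supported on the first row, the first column and at most $6r$ other rows. Both remaining claims follow.
\end{proof}

The input of our algorithms consists of the moments of $\mu$ of degrees $0,\dots,3$ on each cell $(m,m+1]\cap(0,N)$. On the first cell only degrees $2$ and $3$ are used.

\begin{lemma}\label{lem:gauss}
In $\mathcal O(N)$ operations one can replace $\mu$ by at most $2N$ bonds without changing $A$ or increasing the horizon. At most two of these bonds are longer than $N-1$. The Toeplitz and tridiagonal parts of $A$ are obtained at the same cost.
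\end{lemma}
\begin{proof}
By (\ref{entries}), $A_z$ is a cubic polynomial in $z$ on each cell. On every cell but the first, use the Gauss rule of $\mu$ with at most two nodes. It is exact for cubics, its weights are positive, and its nodes lie in every interval that carries the restricted measure. On the first cell, (\ref{norm}) shows that $A_z$ contains only the powers $z^2$ and $z^3$. One bond, of length $\int z^3d\mu/\int z^2d\mu$ with the integrals taken over that cell, matches these two moments. Finally, each bond contributes $\mathcal O(1)$ terms to the Toeplitz coefficients, to the first row and to the differences (\ref{diff}).
\end{proof}

\subsection{Spectral analysis of the matrices in (\ref{A})}
The next bound shows that the logarithm of the condition number is $\mathcal O(\log N)$ for a fixed density that has mass in $(0,b/2)$.

\begin{lemma}\label{lem:cond}
Let $0<z\le N/2$ and $t={\rm dist}(z,\mathbb Z)$. For $u\in V$ put $\Delta_i=u_{i+1}-2u_i+u_{i-1}$. Then
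\begin{equation}\label{kink}
E^N_z(u)\ge\frac{t^3}{48}\sum_{i=1}^{N-1}\Delta_i^2.
\end{equation}
Consequently, fix $b$ and $J\ge0$ with $\int_0^bz^2J\,dz<\infty$, and suppose that $J$ is not almost everywhere zero on $(0,b/2)$. Then $A$ is positive definite and ${\rm cond}(A)\le C_JN^6$, where $C_J$ depends only on $J$ and $b$.
\end{lemma}
\begin{proof}
For $1\le i\le N/2$, the intervals $(i-t,i+t)$ are disjoint and lie in $(0,N-z)$. On such an interval $u(x+z)-u(x)$ is an affine function minus $\Delta_i|x-i|/2$. The integral of its square is therefore at least $\Delta_i^2t^3/24$. Reflection gives the same estimate for $i\ge N/2$, and averaging proves (\ref{kink}).

The discrete Laplacian satisfies $\sum\Delta_i^2\ge16N^{-4}\sum u_i^2$. With (\ref{norm}) this gives
\[
{\rm cond}(A)\le CN^4\,\frac{h^{-2}\int_0^bz^2J(z)\,dz}{\int_0^{b/2}{\rm dist}(z/h,\mathbb Z)^3\min(J(z),1)\,dz}.
\]
The denominator is positive. By the Riemann--Lebesgue lemma it tends to $\frac1{32}\int_0^{b/2}\min(J,1)\,dz>0$ as $h\to0$.
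\end{proof}

\subsection{Two known results}
We use a superfast inversion algorithm and a matrix concentration inequality.

\begin{lemma}[\cite{BA,Morf}; see also {\cite[Chapter 5]{Pan}}]\label{lem:mba}
Let $X$ be a symmetric positive definite $n\times n$ matrix. Suppose that $n\times r$ matrices $G,H$ with $X-ZXZ^T=GH^T$ are given. In $\mathcal O(r^2n\log^2n)$ operations one can write $X^{-1}$ as a sum of $\mathcal O(r)$ products of two triangular Toeplitz matrices.
\end{lemma}

\begin{lemma}[{\cite[Theorem 4.1]{Tropp}}]\label{lem:tropp}
Let $Y_j$ be finitely many symmetric $n\times n$ matrices with $\|\sum_jY_j^2\|\le v$, and let $\xi_j$ be independent uniform signs. Then $\|\sum_j\xi_jY_j\|\ge\eta$ has probability at most $2n\exp(-\eta^2/(2v))$.
\end{lemma}

\section{Compression of the kernel for (\ref{problem}): horizon at most half the interval}
We need four lemmas. The first is a triangle inequality for translations that must stay inside an interval. The ordering of the steps in its proof is the classical one from the one-dimensional Steinitz lemma. Merging the small steps beforehand makes the constant independent of their number.

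\begin{lemma}\label{lem:chain}
Let $t_1,\dots,t_m\in[-\ell/2,\ell/2]$, and suppose that $t=\sum_it_i$ satisfies $|t|\le\ell$. Then every continuous $u$ on $[0,\ell]$ satisfies
\[
E^\ell_t(u)^{1/2}\le\sqrt5\sum_{i=1}^mE^\ell_{t_i}(u)^{1/2}.
\]
\end{lemma}
\begin{proof}
If $p$ and $q$ have the same sign and $|p+q|\le\ell$, then $x+p$ lies between $x$ and $x+p+q$. Hence
\begin{equation}\label{same}
E^\ell_{p+q}(u)^{1/2}\le E^\ell_p(u)^{1/2}+E^\ell_q(u)^{1/2}.
\end{equation}
Delete the zero steps. As long as two steps of the same sign have modulus at most $\ell/4$, replace them by their sum. By (\ref{same}) it suffices to prove the lemma for the resulting steps. Call the positive ones $p_1,p_2,\dots$ and the negative ones $-q_1,-q_2,\dots$. All $p_i$ and $q_j$ are at most $\ell/2$, and each of the two sequences has at most one member that is at most $\ell/4$. Let $P_i$ and $Q_j$ be their partial sums, with $P_0=Q_0=0$.

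Let $X=\{x:\ x,x+t\in[0,\ell]\}$. For $x\in X$ we walk from $x$ to $x+t$. While steps of both signs remain, take the next positive step if the current point is at most $\ell/2$, and the next negative step otherwise. This keeps the walk in $[0,\ell]$. Once one sequence is exhausted, the walk moves monotonically to $x+t$, so it still stays in $[0,\ell]$.

The step $p_i$ starts at $y_i(x)=x+P_{i-1}-Q_j$, where $j$ depends on $x$. Thus $y_i$ is a piecewise translation from $X$ into $[0,\ell-p_i]$. A preimage of a point $y$ has the form $y-P_{i-1}+Q_j$ and lies in $[0,\ell]$. At most five of the numbers $Q_j$ lie in an interval of length $\ell$, since six of them would enclose four gaps larger than $\ell/4$. So $y_i$ is at most five-to-one, and
\[
\int_X[u(y_i(x)+p_i)-u(y_i(x))]^2dx\le5E^\ell_{p_i}(u).
\]
The same argument applies to the negative steps. Now write $u(x+t)-u(x)$ as the sum of the increments along the walk, and apply Minkowski's inequality in $L^2(X)$.
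\end{proof}

The second lemma describes translations shorter than half a cell. Noninteger $\ell$ will be needed in Section 4.

\begin{lemma}\label{lem:sub}
Let $\ell=n+\sigma\le N$, with $n\ge1$ an integer and $0\le\sigma<1$. For $u\in V$ and $|\tau|\le1/2$ put
\[
F_\tau(u)=\tau^2\int_0^n(u')^2+\min(|\tau|,\sigma)^2\int_n^\ell(u')^2.
\]
Then $E^\ell_\tau(u)\le2F_\tau(u)$ and $F_\tau(u)\le20E^\ell_\tau(u)$.
\end{lemma}
\begin{proof}
Assume $\tau\ge0$, and call the two terms $F'$ and $F''$. On $[0,\ell]$ write $u=v+w$, where $w(x)=g(x-n)_+$ with $g\in\mathbb R$, and $v$ is constant on $[n,\ell]$. Then $E^\ell_\tau(v)\le F'$, and
\[
E^\ell_\tau(w)=g^2\int_0^\sigma\min(y,\tau)^2dy\in[F''/3,F''].
\]
This proves the first inequality. Restricting the integral to those $x$ for which $x$ and $x+\tau$ lie in the same full cell gives $E^\ell_\tau(u)\ge F'/2$. Therefore
\[
F''\le3E^\ell_\tau(w)\le6E^\ell_\tau(u)+6F'\le18E^\ell_\tau(u),
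\]
and the second inequality follows.
\end{proof}

A \emph{list} is a finite family of positive semidefinite matrices, or quadratic forms, $X_j$ with weights $w_j>0$. For $s,\rho\ge1$, an \emph{$(s,\rho)$-core} of the list is a set $S$ of at most $s$ indices such that
\[
w_jX_j\preceq\rho\sum_{i\in S}w_iX_i\qquad\mbox{for every }j.
\]
Let $k$ be the least positive integer with $2^k>k^2N+1$. Thus $k=\mathcal O(\log N)$.

\begin{lemma}\label{lem:core}
Let $1\le\ell\le N$. Consider a list of $M\le2N$ forms $E^\ell_{z_j}$ on $V$, with $0\le z_j\le\ell/2$ and arbitrary weights $w_j>0$. It has a $(k+1,2205k)$-core, which can be found in $\mathcal O(\ell k^3+Mk)$ operations.
\end{lemma}
\begin{proof}
(I) \emph{Construction.} Let $m_j$ be an integer nearest to $kz_j$, so that $0\le m_j\le k\ell$. Start with $D=\emptyset$ and scan the indices in order of nonincreasing weight. Add $j$ to $D$ unless
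\begin{equation}\label{relation}
m_j=\sum_{i\in D}e_im_i\quad\mbox{for some }e_i\in\{-1,0,1\}.
\end{equation}
The subset sums of $(m_i)_{i\in D}$ are distinct. Otherwise the last index added in the symmetric difference of two subsets with equal sums would have satisfied (\ref{relation}). Any $k$ of the numbers $m_i$ have at most $k^2N+1<2^k$ different subset sums. Hence $|D|\le k-1$.

For $j\notin D$, the relation found when $j$ was scanned gives
\begin{equation}\label{defect}
z_j=\sum_{i\in D}e_iz_i+\tau_j,\qquad|\tau_j|\le\frac12,\qquad w_i\ge w_j\mbox{ whenever }e_i\ne0.
\end{equation}
Indeed, $\tau_j$ is a sum of at most $k$ rounding errors, each of modulus at most $1/(2k)$. If $D$ contains every index, take $S=D$. Otherwise choose, among the indices outside $D$, an index $j_1$ that maximizes $w_j\tau_j^2$ and an index $j_2$ that maximizes $w_j\min(|\tau_j|,\sigma)^2$. Here $\sigma$ is the fractional part of $\ell$. Put $S=D\cup\{j_1,j_2\}$.

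(II) \emph{Estimate.} Let $E_S=\sum_{i\in S}w_iE^\ell_{z_i}$. For $j\in\{j_1,j_2\}$, (\ref{defect}) writes $\tau_j$ as a signed sum of at most $k$ lengths from $S$, all of weight at least $w_j$. Lemma \ref{lem:chain} and the Cauchy--Schwarz inequality give $w_jE^\ell_{\tau_j}\le5kE_S$. By Lemma \ref{lem:sub} and the choice of $j_1$ and $j_2$, every $j\notin D$ now satisfies
\[
w_jE^\ell_{\tau_j}\le2w_jF_{\tau_j}\le2\big(w_{j_1}F_{\tau_{j_1}}+w_{j_2}F_{\tau_{j_2}}\big)\le400kE_S.
\]
Apply Lemma \ref{lem:chain} to (\ref{defect}) again, this time with $\tau_j$ as one of the steps. We obtain
\[
\big(w_jE^\ell_{z_j}\big)^{1/2}\le\sqrt5\,\big(\sqrt{kE_S}+20\sqrt{kE_S}\big)=\sqrt{2205kE_S}.
\]
For $j\in D$ the required bound is trivial.

(III) \emph{Cost.} Keep a table indexed by the integers in $[-k^2\ell,k^2\ell]$. For each integer of the form $\sum_{i\in D}e_im_i$, store $\sum_{i\in D}e_iz_i$ for one representation. One lookup tests (\ref{relation}) and gives $\tau_j$. Each of the fewer than $k$ updates costs $\mathcal O(k^2\ell)$, and sorting costs $\mathcal O(Mk)$.
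\end{proof}

The last lemma turns cores into a spectral approximation. It is the argument of \cite{KX}, with cores in place of graph spanners.

\begin{lemma}\label{lem:half}
Consider a list with weighted sum $Y$. Let $M_0\ge2$ bound both its length and the order of its matrices. Put $R=\lceil\log_{4/3}M_0\rceil$ and let $0<\varepsilon\le1$. Assume that every list obtained by deleting members and multiplying weights by factors in $[1,2^R]$ has an $(s,\rho)$-core. Then a randomized procedure, which computes $\mathcal O(\varepsilon^{-2}\rho\log^4M_0)$ cores, returns a reweighted sublist of length $\mathcal O(\varepsilon^{-2}s\rho\log M_0)$. With probability at least $1-1/M_0$ its weighted sum $\widetilde Y$ satisfies
\[
(1-\varepsilon/2)Y\preceq\widetilde Y\preceq(1+\varepsilon)Y.
\]
\end{lemma}
\begin{proof}
Put
\[
L=4\ln M_0,\qquad r=2500\varepsilon^{-2}s\rho L,\qquad T=\lceil2500\varepsilon^{-2}\rho LR^2\rceil.
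\]
While the current list has length $M>r$, perform the following round. Let $Y'$ be its weighted sum and let $t=\min(\lfloor M/(2s)\rfloor,T)$. Set aside $t$ disjoint sets, each a core of what remains after the previous ones are removed. The set $U$ of remaining indices has at least $M/2$ elements. Adding the $t$ core inequalities gives
\[
w_jX_j\preceq(\rho/t)Y',\qquad j\in U.
\]
Draw independent uniform signs $\xi_j$ for $j\in U$, and reverse all of them if more than half are positive. Replace $w_j$ by $(1+\xi_j)w_j$ for $j\in U$, delete the members of weight zero, and return the cores to the list. The new length is at most $3M/4$. So there are at most $\min(R,M_0)$ rounds, and at most $RT$ cores are computed.

On the range of $Y'$ put $Y_j=(Y')^{-1/2}w_jX_j(Y')^{-1/2}$. Then $\sum_{j\in U}Y_j^2\preceq(\rho/t)I$. The reversal of signs does not change $\|\sum_j\xi_jY_j\|$. By Lemma \ref{lem:tropp}, except with conditional probability at most $2M_0^{-3}$, the new sum lies between $(1-\eta)Y'$ and $(1+\eta)Y'$, where
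\[
\eta=\sqrt{2\rho L/t}\le\sqrt{2\rho L/T}+\sqrt{8s\rho L/M}.
\]
The values of $M$ exceed $r$ and decrease geometrically. Summing over the rounds gives
\[
\sum\eta\le\frac{\varepsilon}{50}\Big(\sqrt2+\frac{\sqrt8}{1-\sqrt{3/4}}\Big)<\frac\varepsilon2.
\]
Hence $\prod(1-\eta)\ge1-\varepsilon/2$ and $\prod(1+\eta)\le e^{\varepsilon/2}\le1+\varepsilon$. The total failure probability is at most $2M_0^{-2}\le1/M_0$.
\end{proof}

\begin{theorem}\label{th:short}
Let $\mu$ be any kernel with horizon at most $N/2$, and let $0<\varepsilon\le1$. In $\mathcal O(\varepsilon^{-2}N\log^8N)$ operations a randomized algorithm finds a kernel $\widetilde\mu$ with $\mathcal O(\varepsilon^{-2}\log^3N)$ bonds such that, with probability at least $1-1/N$,
\begin{equation}\label{equiv}
(1-\varepsilon)A(\mu)\preceq A(\widetilde\mu)\preceq(1+\varepsilon)A(\mu).
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:half}, with $M_0=2N$, to the bonds of Lemma \ref{lem:gauss}. Lemma \ref{lem:core} with $\ell=N$ supplies cores with $s,\rho=\mathcal O(\log N)$. We compute $\mathcal O(\varepsilon^{-2}\log^5N)$ of them, each in $\mathcal O(N\log^3N)$ operations.
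\end{proof}

\section{Compression of the kernel and convergence of PCG for (\ref{problem}): arbitrary horizon}
Lemma \ref{lem:chain} does not apply to bonds longer than $N/2$. We reduce them to short bonds on a smaller interval, in the way that long periods of a word are reduced to periods of a prefix \cite{GO}.

\begin{lemma}\label{lem:long}
Consider a list of $M\le2N$ bonds with $N/2<z_j\le N-1$. Suppose that the numbers $N-z_j$ are within a factor $2$ of each other, and that so are the weights. Put $\ell=\max_j(N-z_j)$. Then the list has a $(k+2,Ck^2)$-core, which can be found in $\mathcal O(\ell k^3+Mk)$ operations.
\end{lemma}
\begin{proof}
Let $z_*=N-\ell$ be the shortest length and put $d_j=z_j-z_*$. Then $0\le d_j\le\ell/2$. For $0\le x\le N-z_j=\ell-d_j$,
\[
[u(x+z_j)-u(x)]-[u(x+d_j)-u(x)]=u(x+d_j+z_*)-u(x+d_j).
\]
Taking $L^2$ norms gives
\begin{equation}\label{reduce}
\big|(E^N_{z_j})^{1/2}-(E^\ell_{d_j})^{1/2}\big|\le(E^N_{z_*})^{1/2}.
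\end{equation}
Let $S'$ be the core that Lemma \ref{lem:core} gives for the forms $E^\ell_{d_j}$ with weights $w_j$. Add the index of $z_*$ to obtain $S$, and put $E_S=\sum_{i\in S}w_iE^N_{z_i}$. The weights are comparable, so $w_jE^N_{z_*}\le2E_S$ for every $j$. Using (\ref{reduce}) twice, we find
\[
\sum_{i\in S'}w_iE^\ell_{d_i}\le(4k+6)E_S,\qquad
w_jE^N_{z_j}\le2w_jE^\ell_{d_j}+4E_S\le Ck^2E_S.
\]
\end{proof}

\begin{theorem}\label{th:long}
Let $\mu$ be any kernel for which $A(\mu)$ is positive definite, and let a number $K\ge{\rm cond}(A(\mu))$ be given. Put $\Lambda=\log(NK)$ and let $0<\varepsilon\le1$. In $\mathcal O(\varepsilon^{-2}N\Lambda^{10})$ operations a randomized algorithm finds a kernel $\widetilde\mu$ with $\mathcal O(\varepsilon^{-2}\Lambda\log^5N)$ bonds that satisfies (\ref{equiv}) with probability at least $1-1/N$.
\end{theorem}
\begin{proof}
Start with the bonds of Lemma \ref{lem:gauss}. If $\varepsilon<1/N$ they are already few enough, so assume $\varepsilon\ge1/N$.

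Call a bond \emph{long} if $N/2<z\le N-1$. If there are long bonds, let $W$ be their largest weight. Each of them satisfies $E^N_z(\phi_1)\ge1/3$, so $\lambda_{\min}(A)\ge W/(3K)$. Delete the long bonds of weight less than $\varepsilon W/(48NK)$. By (\ref{norm}) the deleted part has norm at most $\varepsilon W/(6K)$. The remaining matrix $A'$ therefore satisfies
\[
(1-\varepsilon/2)A\preceq A'\preceq A.
\]

We check the hypothesis of Lemma \ref{lem:half} with $M_0=2N$. Since $2^R=N^{\mathcal O(1)}$, the long bonds of any list occurring there have weights in $\mathcal O(\Lambda)$ dyadic ranges. The numbers $N-z$ lie in $\mathcal O(\log N)$ dyadic ranges. Group the long bonds by both ranges and apply Lemma \ref{lem:long} to each group. Apply Lemma \ref{lem:core} to the bonds with $z\le N/2$. The union of these cores, together with the at most two bonds longer than $N-1$, is a core with
\[
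s=\mathcal O(\Lambda\log^2N),\qquad\rho=\mathcal O(\log^2N).
\]
For each weight range the values of $\ell$ sum to $\mathcal O(N)$, so this core costs $\mathcal O(N\Lambda^4)$ operations. Lemma \ref{lem:half} and $(1-\varepsilon/2)^2\ge1-\varepsilon$ finish the proof.
\end{proof}

\subsection{Convergence of PCG: operation count and storage}
The solver has three stages.
\begin{enumerate}
\item Compute $\widetilde\mu$ by Theorem \ref{th:short} or \ref{th:long}, with $\varepsilon=1/3$.
\item Invert $\widetilde A=A(\widetilde\mu)$ by Lemmas \ref{lem:struct} and \ref{lem:mba}.
\item Apply PCG to $Au=f$ with the preconditioner $\widetilde A$.
\end{enumerate}
The first two stages form the setup and do not involve $f$.

\begin{theorem}\label{th:solver}
Let $\mu$ be a kernel for which $A=A(\mu)$ is positive definite.

{\rm(i)} If the horizon is at most $N/2$, the setup costs $\mathcal O(N\log^8N)$ operations. The preconditioner is stored in $\mathcal O(N\log^3N)$ numbers, and one iteration costs $\mathcal O(N\log^4N)$ operations.

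{\rm(ii)} For any horizon, given $K\ge{\rm cond}(A)$, these three bounds are $\mathcal O(N\Lambda^{14})$, $\mathcal O(N\Lambda^6)$ and $\mathcal O(N\Lambda^7)$, where $\Lambda=\log(NK)$.

In both cases, with probability at least $1-1/N$, the setup succeeds and the iterates satisfy
\[
\|u^{(m)}-u\|_A\le2\,(0.18)^m\|u^{(0)}-u\|_A
\]
for all $f$, all initial vectors and all $m$.
\end{theorem}
\begin{proof}
Let $r$ be the number of bonds of $\widetilde\mu$, and suppose that (\ref{equiv}) holds. Then $\widetilde A$ is positive definite, and the spectrum of $\widetilde A^{-1}A$ lies in $[3/4,3/2]$. The standard PCG estimate gives the factor $(\sqrt2-1)/(\sqrt2+1)<0.18$.

Stage 2 costs $\mathcal O(r^2N\log^2N)$ operations, and its output consists of $\mathcal O(rN)$ numbers. With the FFT, applying $\widetilde A^{-1}$ costs $\mathcal O(rN\log N)$ and applying $A$ costs $\mathcal O(N\log N)$. It remains to insert $r=\mathcal O(\log^3N)$ or $r=\mathcal O(\Lambda^6)$ and to add the cost of stage 1.
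\end{proof}

\begin{corollary}
Fix $b$ and a function $J\ge0$ with $\int_0^bz^2J\,dz<\infty$ that is not almost everywhere zero on $(0,b/2)$. For all large $N$ and $0<\delta\le1/2$, the finite element system for (\ref{problem}) is solved to relative energy error $\delta$ in
\[
\mathcal O\big(N\log^{14}N+N\log^7N\log(1/\delta)\big)
\]
operations, with probability at least $1-1/N$.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:cond} we may take $K=N^7$ once $N\ge C_J$.
\end{proof}

\subsection{Compression with a volume constraint: several dimensions}
When functions are extended by zero and interact over the whole space, translations form a group. The following result is therefore closer to \cite{BKLM,HLMPZ}, and only the defects need a new argument.

\begin{theorem}\label{th:multi}
Let $\Omega\subset\mathbb R^d$ be a bounded polyhedral domain with a simplicial mesh whose elements each contain a ball of radius $h$. Put $N={\rm diam}(\Omega)/h$. Let $V$ consist of the continuous piecewise linear functions that vanish outside $\Omega$. Define $A(\mu)$ by the form
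\[
\int E_z(u)\,d\mu(z),\qquad E_z(u)=\|u(\cdot+z)-u\|^2_{L^2(\mathbb R^d)}.
\]
For every measure $\mu\ge0$ on $\mathbb R^d$ with $\int\min(1,|z|^2)\,d\mu<\infty$ and every $0<\varepsilon\le1$, some measure $\widetilde\mu\ge0$ with at most $C_d\varepsilon^{-2}\log^3N$ atoms satisfies (\ref{equiv}).
\end{theorem}
\begin{proof}
Take $h=1$. Constants may depend on $d$. We have $\dim V\le CN^d$. By Richter's theorem \cite{Richter}, the integrals of $m$ integrable functions are reproduced by a nonnegative measure with at most $m$ atoms. We may thus assume that $\mu$ has at most $CN^{2d}$ atoms $w_j\delta_{z_j}$. Since $E_z(u)=2\|u\|^2$ for $|z|\ge N$, we may also assume $|z_j|\le N$.

The function $z\mapsto E_z(u)^{1/2}$ is even and subadditive. For $|\tau|\le1/(2d)$,
\begin{equation}\label{grad}
\tfrac12\|\tau\cdot\nabla u\|^2\le E_\tau(u)\le\|\tau\cdot\nabla u\|^2.
\end{equation}
To see the lower bound, shrink each element by the factor $1-|\tau|$ about the center of its ball. The smaller simplex has at least half the volume, and its translate by $\tau$ stays in the element.

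Round the $z_j$ to the lattice $(d^2k)^{-1}\mathbb Z^d$ and construct $D$ as in Lemma \ref{lem:core}. Any $k$ rounded vectors have at most $(Ck^2N)^d$ subset sums. A suitable $k=\mathcal O(\log N)$ therefore gives $|D|<k$, and (\ref{defect}) holds with $|\tau_j|\le1/(2d)$.

Among the vectors $\sqrt{w_j}\,\tau_j$, $j\notin D$, choose a basis of their span with maximal volume. Add its at most $d$ indices to $D$ to obtain $S$, and put $E_S=\sum_{i\in S}w_iE_{z_i}$. For the added indices, subadditivity and (\ref{grad}) give $w_j\|\tau_j\cdot\nabla u\|^2\le2kE_S(u)$. By Cramer's rule, each vector $\sqrt{w_j}\,\tau_j$ is a combination of the basis with coefficients in $[-1,1]$. Hence $w_jE_{\tau_j}\le2d^2kE_S$ for all $j\notin D$, and subadditivity gives $w_jE_{z_j}\le CkE_S$. This construction works for any sublist and any weights, so Lemma \ref{lem:half} applies with $s,\rho=\mathcal O(\log N)$.
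\end{proof}

\section{Examples and lower bounds}
We return to the interval. The first two examples show that two standard approaches cannot give Theorem \ref{th:solver}. Since $A_z$ is continuous in $z$ and their matrices are positive definite, their bonds can be replaced by narrow smooth densities. The last two examples concern the number of bonds.

\begin{example}[traditional multigrid]
Let $N=2^q$ and $\mu=\delta_2+\eta\delta_1$ with $\eta>0$. Consider a two-grid method, V-cycle or W-cycle with linear interpolation, Galerkin coarse matrices and fixed damped Jacobi smoothing, as in \cite{CES}. As $\eta\to0$, the lower limit of its convergence factor in the energy norm is at least $1$.
\end{example}
\begin{proof}
Let $u$ equal $1$ at odd nodes and $0$ at even nodes. It has period $2$, so $Au=\eta A_1u$ and $\|u\|_A^2=\eta\,u^TA_1u>0$. The matrix $A_2$ has a positive diagonal. It is also positive definite on the coarse spaces, because a function in $V$ of period $2$ vanishes at all even nodes. The iteration matrix is therefore $I-B_\eta A$, with $B_\eta$ bounded as $\eta\to0$. Hence $\|B_\eta Au\|_A/\|u\|_A\to0$.
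\end{proof}

A matrix has \emph{factor width at most two} if it is a sum of matrices $yy^T$ in which each $y$ has at most two nonzero entries. This class contains the symmetric diagonally dominant matrices with nonnegative diagonal, their symmetric diagonal scalings, and the symmetric M-matrices \cite{BCPT}.

\begin{example}[distance from diagonal dominance]
Let $N$ be even and $z=(N-1)/2$. Then $A_z$ is positive definite. If $L$ has factor width at most two and $L\preceq A_z\preceq\kappa L$, then $\kappa\ge cN$.
\end{example}
\begin{proof}
Positive definiteness follows from (\ref{kink}). Since $\kappa\ge1$, we may assume that $N$ is large. Fix smooth $1$-periodic functions $f,g$ that vanish near the integers and satisfy $f(t)=1$ and $g(t)=t-1/2$ on $[1/4,3/4]$. Let $u,v\in V$ interpolate $f(x/z)$ and $g(x/z)$. These two functions have period $z$, and the interpolation errors are $\mathcal O(N^{-2})$. Thus
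\[
E^N_z(u)+E^N_z(v)\le CN^{-3}.
\]

Define $w\in V$ by $w_i={\rm median}(u_i,v_i,0)$. The median commutes with multiplication by any real number and is $1$-Lipschitz in the maximum norm. So $|y^Tw|\le\max(|y^Tu|,|y^Tv|)$ whenever $y$ has at most two nonzero entries. It follows that
\[
E^N_z(w)\le\kappa\,w^TLw\le\kappa\,(u^TLu+v^TLv)\le C\kappa N^{-3}.
\]
On the other hand, $w_i=(i-z/2)_+/z$ for $z/4\le i\le3z/4$. One second difference of $w$ is therefore at least $1/(2z)$, and (\ref{kink}) gives $E^N_z(w)\ge cN^{-2}$.
\end{proof}

\begin{example}[the constant kernel]
Let $\mu$ be Lebesgue measure on $(0,N)$ or on $(0,N/2)$. If $\nu$ has $r$ bonds and $A(\nu)\preceq A(\mu)\preceq\kappa A(\nu)$, then $\kappa\ge cN^{2/(r+1)}$. For fixed $\kappa$ and large $N$, the number of bonds is therefore at least of order $\log N$.
\end{example}
\begin{proof}
By (\ref{same}), $E^N_z\le4E^N_{z/2}$. The two kernels thus give matrices within a factor $8$ of each other, and we treat the first. Put $Q=\lfloor(N/4)^{1/(r+1)}\rfloor$. Dirichlet's approximation theorem gives an integer $1\le m\le Q^r$ with ${\rm dist}(mz/N,\mathbb Z)\le1/Q$ for every bond length $z$ of $\nu$. Let $u\in V$ interpolate $\sin\theta x$, where $\theta=2\pi m/N\le\pi/(2Q)$. Then $\sum u_i=0$ and $\sum u_i^2=N/2$, so
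\[
u^TA(\mu)u=N\int u^2\ge N^2/6,\qquad{\rm tr}\,A(\mu)\le N^2.
\]

For a bond of $\nu$ put $\gamma=\min(1,z,N-z)$. We claim that $|u(x+z)-u(x)|\le C\gamma/Q$. If $\gamma<1$, this follows from $|u'|\le\theta$ and $u(0)=u(N)=0$. If $\gamma=1$, it follows from the choice of $m$ and the interpolation error bound $\theta^2/8$.

We also have ${\rm tr}\,A_z\ge c(N-z)\gamma^2$. Indeed, for $z\le2$ we have $E^N_z(\phi_i)\ge cz^2$ whenever $3\le i\le N-3$. For $z\ge2$, (\ref{entries}) gives
\[
{\rm tr}\,A_z\ge\int_0^{N-z}\sum_i\phi_i^2\ge\frac12\int_0^{N-z}\min(1,x^2)\,dx.
\]
Consequently $u^TA(\nu)u\le CQ^{-2}\,{\rm tr}\,A(\nu)\le CQ^{-2}N^2$, and so $\kappa\ge cQ^2$.
\end{proof}

\begin{example}[horizon larger than half the interval]
Let $N$ be even, let $n$ be an integer with $1\le n\le N/4-1$, and let $\kappa\ge1$. Put
\[
\mu=\delta_1+\sum_{j=1}^n(4\kappa)^j\delta_{N/2+2j}.
\]
Then ${\rm cond}(A(\mu))\le CN^2(4\kappa)^n$. If $\nu$ has $r$ bonds and $A(\nu)\preceq A(\mu)\preceq\kappa A(\nu)$, then $r\ge(n-1)/6$.
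\end{example}
\begin{proof}
The bound on the condition number follows from (\ref{norm}) and
\[
E^N_1(u)\ge\frac16\sum_i(u_{i+1}-u_i)^2\ge cN^{-2}\sum_iu_i^2.
\]
For $1\le j\le n$, the diagonal entry of $A(\mu)$ at $i=N/2-2j-1$ equals $E^N_1(\phi_i)+\frac23\sum_{l=1}^j(4\kappa)^l$. Since $E^N_1(\phi_i)\le1$, it lies between $\frac23(4\kappa)^j$ and $\frac43(4\kappa)^j$. Any two of these entries differ by a factor larger than $\kappa$. So the diagonal of $A(\nu)$ takes at least $n$ values, and Lemma \ref{lem:struct} gives $6r+1\ge n$.
\end{proof}

Taking $n$ proportional to $N$ shows that Theorem \ref{th:short} fails if $N/2$ is replaced by $\beta N$ with any fixed $\beta>1/2$. The example also shows that the dependence on $\log K$ in Theorem \ref{th:long} cannot be removed.

\section{Conclusions}
On a uniform mesh of an interval, every nonnegative kernel with horizon at most half the interval is spectrally equivalent to a kernel with $\mathcal O(\log^3N)$ bonds. Some kernels need order $\log N$ bonds, and the threshold of one half is sharp. Beyond it the number of bonds depends logarithmically on the condition number. The positive definite Toeplitz-plus-tridiagonal systems of \cite{CES} can therefore be solved in nearly linear time for general nonnegative kernels, with a polylogarithmic dependence on the condition number when the horizon is long. This includes kernels for which traditional multigrid and diagonally dominant preconditioning fail.

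These are asymptotic results in exact arithmetic. The constants in the proofs are large, and we have neither studied rounding errors nor run experiments. Three questions remain open: the exact order of the number of bonds, a solver for long horizons whose cost is independent of the condition number, and a solver of the same generality in several dimensions.

\end{document}
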